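# Density ratio model for survival beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the density ratio model (DRM), the failure time distributions of related populations are exponential tilts of one unspecified reference distribution. We consider right-censored and left-truncated data with recorded entry and censoring times, in which no subject is observed past a fixed time. We assume that the tilt is a nonzero multiple of a continuous scalar covariate, with a known increasing basis function, and that the design satisfies positivity and continuity conditions. We show that such data identify the entire failure time distribution.

For the linear basis, we construct an asymptotically normal estimator of the unrestricted mean failure time at any interior covariate value. Its variance has order $(\log n)^3/n$, with no smoothness or moment condition on the reference distribution. This variance, including its explicit constant, is locally asymptotically minimax. Adding $N=o(n)$ length-biased observations from the reference distribution replaces $\log n$ by $\log(n/N)$, under a finite mean and a density bound. For the logarithmic basis, we find an exact threshold for estimability of the mean. For bounded densities, the survival function beyond follow-up has the much slower optimal rate $(\log n)^{-1/2}$.

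## 1 Introduction

Observational studies usually end while many subjects are still at risk, yet quantities such as life expectancy or mean length of hospital stay depend on the whole failure time distribution. This is a main reason for supplementing an incident cohort with a prevalent cohort, whose long durations reach the right tail (Asgharian and Wolfson, 2005; Wolfson et al., 2019).

When no part of the data reaches the tail, the mean can only come from a model. The Cox model does not supply it, since the baseline hazard after the end of follow-up is absent from the likelihood. One can instead model the mean residual life directly (Oakes and Dasu, 1990). For censored linear regression, Ding and Nan (2015) proved that the mean is consistently estimable under limited follow-up if some covariate has unbounded support, and left the limiting distribution open.

The density ratio model (Anderson, 1979) links populations by exponential tilting. Its regression form was studied by Luo and Tsai (2012), and was extended to truncated or censored data by Chan (2013), Zhu (2014) and Zhu et al. (2017). Cai and Chen (2018) treated several samples censored at fixed times. McVittie and Zhang (2025) used the DRM to combine a right-censored sample with a length-biased right-censored sample, outlined a $K$-sample version, and named the inclusion of covariates as an open direction. Their empirical likelihood places mass only at recorded times, so it relies on the prevalent cohort for the tail. We know of no earlier result on how much the DRM itself reveals about failure times that the study cannot observe.

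In this paper, we answer that question for a scalar covariate, a known basis function and recorded censoring times. A bounded interval of covariate values identifies the whole distribution. For the linear basis, the unrestricted mean can then be estimated within a logarithmic factor of the parametric rate. We obtain the optimal variance exactly, with and without a smaller prevalent cohort from the reference population.

The reason is that the normalizing constant of the DRM is a Laplace transform, which the data measure with noise on an interval. Logarithmic efficiency bounds and band-limited extremal functions are classical in the estimation of analytic functions (Golubev and Levit, 1996; Golubev et al., 1996). Brown and Grabovsky (2024) used a Hardy space to study deterministic extrapolation of Laplace transforms, and a version of our conformal change of variable appears in their work. We build on these ideas. Our problem also involves an unknown design, an unknown and possibly discrete reference distribution, and a lower bound that must be realized by positive measures beyond the end of follow-up.

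Section 2 introduces the model, treats $K$ samples and then a continuous covariate, and states the results. Section 3 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Methodology

Let $T>0$ be a failure time and $Z\in[0,1]$ a covariate. We assume

$$
\mathrm dF(t\mid z)=\exp\{\alpha(z)-\theta z\,h(t)\}\,\mathrm dF_0(t),\tag{1}
$$

where $\theta>0$ and $F_0$ are unknown and $\alpha(z)$ is the normalizing constant. The covariate is oriented so that the reference group $z=0$ lives longest. Every distribution on $(0,\infty)$ is then a valid $F_0$.

We take $h(t)=t$ unless stated otherwise. For another known increasing basis with $h(T)>0$, the results that do not involve length-biased data apply to $h(T)$ after transforming the time axis. Write $S=1-F$ and $\mu(z)=\mathbb E(T\mid Z=z)$, which is finite for every $z>0$.

The main sample consists of $n$ independent subjects. Each has an entry time $A$ and a censoring time $C$, both measured from the initiating event, with $0\le A<C\le\tau$. The triple $(Z,A,C)$ has an unspecified distribution $Q$. Given this triple, $T$ has distribution $F(\cdot\mid Z)$ conditioned on $T>A$. We observe $(Z,A,C)$, $\min(T,C)$ and $\delta=I(T\le C)$.

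Subjects with $A=0$ are right-censored, and the others are also left-truncated. Entry and censoring may depend on $Z$. The time $C$ is recorded for everyone, as it is when censoring is due to the closing date of the study. Throughout, we assume:

**(C1)** $F_0(\tau)<1$, and the restriction of $F_0$ to $(0,\tau]$ has at least two support points.

It is convenient to rescale the reference distribution as $G=F_0/F_0(\tau)$ and to put

$$
H(t,z)=\int_{(0,t]}e^{-\theta zy}\,\mathrm dG(y),\qquad m(s)=\int_{(0,\infty)} e^{-\theta st}\,\mathrm dG(t).
$$

Then

$$
F(t\mid z)=\frac{H(t,z)}{m(z)},\qquad \mu(z)=-\frac{m'(z)}{\theta\,m(z)}.\tag{2}
$$

With $H_A=H(A,Z)$ and $H_C=H(C,Z)$, one subject contributes the likelihood

$$
\frac{\{e^{-\theta ZT}\mathrm dG(T)\}^{\delta}\,\{m(Z)-H_C\}^{1-\delta}}{m(Z)-H_A}.\tag{3}
$$

The part of $G$ beyond $\tau$ enters (3) only through $m(Z)$.

### 2.1 $K$-Sample Methods

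With finitely many samples, the mean is in general only partially identified. The remaining ambiguity has an explicit bound.

**Theorem 2.1.** *Assume (C1). Let $Z$ take the values $0=z_0<\dots<z_{K-1}$, with $Q(Z=z_l,A=0,C=\tau)>0$ for each $l$, and fix $j\ge1$. If another pair $(\theta^*,F_0^*)$ yields the same distribution of the data, then its mean function satisfies*

$$
|\mu^*(z_j)-\mu(z_j)|\le\frac{1-F_0(\tau)}{\theta z_jF_0(\tau)}\prod_{l\ne j}\frac{|z_j-z_l|}{z_j+z_l}.
$$

*If $F_0$ has infinitely many support points beyond $\tau$, then some such pair has $\mu^*(z_j)\neq\mu(z_j)$.*

For the middle one of five equally spaced groups the product equals $1/45$. For the middle one of nine it equals $1/17325$. This suggests that little information about the mean is lost when the covariate is continuous.

### 2.2 Continuous-Covariate Methods

From now on we also assume:

**(C2)** $Q(A=0,C=\tau)>0$, the covariate has a bounded density $q$, and

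$$
J(z)=q(z)\,\mathbb E\left[\frac1{S(A\mid z)S(C\mid z)}-\frac1{S(A\mid z)^2}\,\Big|\,Z=z\right]
$$

is continuous and positive on $[0,1]$.

If everyone is followed from $0$ to $\tau$, then $J(z)=q(z)F(\tau\mid z)/S(\tau\mid z)$, and (C2) says only that $q$ is continuous and positive.

Under (C1) and (C2), the data determine $F(\cdot\mid z)$ on $(0,\tau]$ for a set of $z$ of positive measure. They therefore determine $\theta$, the restriction of $G$ to $(0,\tau]$, and $m$ on that set. Since $m$ is analytic and Laplace transforms are unique, all of $F_0$ is identified. For the mean, (2) gives

$$
\mu(z)=\mathbb E(T\mid T\le\tau,Z=z)+\frac1\theta\,\frac{\partial}{\partial z}\log F(\tau\mid z).
$$

We now construct the estimator. It may be defined arbitrarily when one of the steps below fails, an event whose probability tends to zero.

#### 2.2.1 Right-Censored and Left-Truncated Data

Let $\mathcal I$ index the subjects with $A=0$, $C=\tau$ and $\delta=1$. Following the pairwise conditioning of Kalbfleisch (1978) and Liang and Qin (2000), let $\hat\theta$ minimize

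$$
\sum_{i<j\text{ in }\mathcal I}\log\left[1+\exp\{\vartheta(Z_i-Z_j)(T_i-T_j)\}\right]
$$

over $\vartheta$. Let $\hat G$ be the probability distribution with masses proportional to $e^{\hat\theta Z_iT_i}$ at $T_i$, $i\in\mathcal I$. Substituting $(\hat\theta,\hat G)$ into $H$ gives $\hat H(t,z)$ for $t\le\tau$.

To estimate $m$, put

$$
R=H_C-(1-\delta)H_A,\qquad e=R-\delta\,m(Z).
$$

Given $(Z,A,C)$, the failure probability is $p=(H_C-H_A)/\{m(Z)-H_A\}$, and $e=\{m(Z)-H_A\}(p-\delta)$. Hence

$$
\mathbb E(e\mid Z,A,C)=0,\qquad \mathbb E(e^2\mid Z,A,C)=\frac p{\omega^*},\qquad \omega^*=\frac1{\{m(Z)-H_A\}\{m(Z)-H_C\}}.\tag{4}
$$

The first equation is linear in $m$. Let $\hat R_i$ be $R_i$ with $\hat H$ in place of $H$.

We estimate the weight $\omega^*$ from a pilot group consisting of the first $n_0=\lceil\sqrt n\rceil$ subjects. Compute $\tilde H$ and $\tilde R_i$ as above from this group alone. Let $\tilde m(z)=\sum\tilde R_i/\sum\delta_i$, where both sums run over pilot subjects with $|Z_i-z|\le n^{-1/8}$. For $i>n_0$, let $\omega_i$ be $\omega_i^*$ with $(\tilde m,\tilde H)$ in place of $(m,H)$.

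#### 2.2.2 Length-Biased Right-Censored Data

We also allow an independent prevalent cohort of $N$ subjects from the reference population, with stationary incidence. Their failure times $T_j'$ have distribution $t\,\mathrm dF_0(t)/\mu(0)$, and their entry times are uniform on $(0,T_j')$. Each is followed for a fixed time $\tau'>0$ after entry, and $\delta_j'$ indicates an observed failure. These durations are not restricted to $(0,\tau]$. We assume:

**(C3)** Either $N=0$, or else $N\to\infty$, $N/n\to0$, and $F_0$ has a density $f_0$ with $\mu(0)+\sup_t tf_0(t)<\infty$.

If $N=0$, set $m^\circ=0$. Otherwise let $w(t)=\min(t,\tau')$ and

$$
m^\circ(s)=\int e^{-\hat\theta st}\,\mathrm d\hat G(t)+\hat a\sum_{j:\,\delta_j'=1,\;T_j'>\tau}\frac{e^{-\hat\theta sT_j'}}{w(T_j')},\qquad \hat a=\frac{\int w\,\mathrm d\hat G}{\#\{j:\delta_j'=1,\;T_j'\le\tau\}}.
$$

#### 2.2.3 Combined Data

Let $\mathbb H$ be the Hardy space of functions

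$$
f(s)=\sum_{l\ge0}a_l\left(\frac{1-s}{1+s}\right)^l,\qquad \operatorname{Re}s>0,
$$

with real coefficients and $\|f\|_{\mathbb H}^2=\sum a_l^2<\infty$. Its reproducing kernel is $\mathcal K(s,x)=(1+s)(1+x)/\{2(s+x)\}$. The norm of $\mathbb H$ is at most the supremum norm on the half-plane, so $m\in\mathbb H$ for every $F_0$. Put

$$
\lambda=\max(N,1),\qquad k=n/\lambda,\qquad L=\log k,\qquad \mathcal J=\{i>n_0:Z_i\ge1/L\}.
$$

We define $\hat m$ as the minimizer over $f\in\mathbb H$ of

$$
\sum_{i\in\mathcal J}\omega_i\{\delta_if(Z_i)^2-2\hat R_if(Z_i)\}+\lambda\|f-m^\circ\|_{\mathbb H}^2.\tag{5}
$$

This criterion has the form used in least-squares density ratio fitting (Kanamori et al., 2009). Its minimizer is $\hat m=m^\circ+\sum_{i\in\mathcal J}b_i\mathcal K(\cdot,Z_i)$, where the coefficients solve the linear system $\lambda b_i=\omega_i\{\hat R_i-\delta_i\hat m(Z_i)\}$.

### 2.3 The Mean Failure Time

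In view of (2), we estimate the mean by

$$
\hat\mu(z)=-\frac{\hat m'(z)}{\hat\theta\,\hat m(z)}.
$$

To describe optimality, we vary the reference distribution while holding $\theta$ and $Q$ fixed. Call a sequence $F_{0,n}$ *admissible* if it converges to $F_0$ in total variation and, when $N>0$, the bound in (C3) holds uniformly in $n$.

Let $\mathcal U_\epsilon$ be the set of distributions proportional to $G+\nu$, where $\nu$ is a measure on $(\tau,\infty)$ with density between $0$ and $\epsilon t^{-3}$. Every sequence $F_{0,n}\in\mathcal U_{\epsilon_n}$ with $\epsilon_n\to0$ is admissible. In the statements below, the target is always evaluated at the distribution generating the data.

**Theorem 2.2.** *Assume (C1)–(C3), fix $z\in(0,1)$, and put*

$$
\sigma_n^2=\frac{1}{3\pi^4\,\theta^2\,z^3(1-z^2)^{3/2}\,J(z)}\cdot\frac{\log^3\{n/\max(N,1)\}}{n}.
$$

*(a) Under $F_0$, and along every admissible sequence,*

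$$
\{\hat\mu(z)-\mu(z)\}/\sigma_n\ \xrightarrow{d}\ \mathcal N(0,1).
$$

*The same holds when $\theta$ and $J(z)$ in $\sigma_n$ are replaced by $\hat\theta$ and*

$$
\hat J(z)=\frac{\hat m(z)^2}{2n^{2/3}}\sum_{i\in\mathcal J}\omega_i\delta_i\,I(|Z_i-z|\le n^{-1/3}).
$$

*(b) Let $W\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For every $\epsilon>0$ and every sequence of estimators $\tilde\mu_n$, even one that uses the true $\theta$ and $Q$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal U_\epsilon}\ \mathbb E\,W\!\left(\frac{\tilde\mu_n-\mu(z)}{\sigma_n}\right)\ \ge\ \mathbb E\,W\{\mathcal N(0,1)\}.
$$

By part (a), $\hat\mu(z)$ attains the bound in part (b) as $\epsilon\downarrow0$, so it is locally asymptotically minimax. The limit is centred, so Wald intervals are asymptotically valid without bias correction. When $N=0$, the reference distribution may be discrete or singular, and may have an arbitrarily heavy tail.

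The theorem also gives the exact value of a smaller prevalent cohort. A cohort of size $N=n^a$, $0<a<1$, multiplies the optimal variance by $(1-a)^3$. For example, $\sqrt n$ prevalent cases divide it by eight.

We turn to the basis $h(t)=\log t$ used by McVittie and Zhang (2025). Suppose that $T>1$ and $A\ge1$, and apply the preceding definitions to the logarithms of all times. The mean on the original scale and its estimator are

$$
M(z)=\frac{m(z-1/\theta)}{m(z)},\qquad \hat M(z)=\frac{\hat m(z-1/\hat\theta)}{\hat m(z)}.
$$

**Theorem 2.3.** *Let $h(t)=\log t$, $N=0$ and $z\in(0,1)$. Assume that (C1) and (C2) hold on the logarithmic scale.*

*(a) If $\theta z>1$, then the normal limit in Theorem 2.2(a) and the lower bound in Theorem 2.2(b) hold for $\hat M(z)$ and $M(z)$, with*

$$
\sigma_n^2=M(z)^2\,\frac{\log n}{\pi^2n}\sum_{x\in\{z,\;z-1/\theta\}}\frac1{x\sqrt{1-x^2}\,J(x)}.
$$

*(b) If $\theta z\le1$ and $M(z)<\infty$, then no estimator of $M(z)$ is uniformly consistent on any total variation neighbourhood of $F_0$.*

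Under this basis, $F(\cdot\mid z-1/\theta)$ is the length-biased version of $F(\cdot\mid z)$. The mean is therefore estimable exactly when that length-biased distribution belongs to an interior covariate group.

### 2.4 The Survival Function

The Laplace transform of $\theta T$ given $Z=z$ is $m(z+s)/m(z)$. Let $\check F(\cdot\mid z)$ be a distribution $P$ on $[0,\infty)$ that minimizes, to within $1/n$,

$$
\sup_{s\in\mathbb C,\ |s|\le z/2}\left|\int e^{-\hat\theta st}\,\mathrm dP(t)-\frac{\hat m(z+s)}{\hat m(z)}\right|.\tag{6}
$$

The criterion is taken to be infinite if an integral diverges.

**Theorem 2.4.** *Assume (C1) and (C2). Let $N=0$ and $z\in(0,1)$, and let $F_0$ have a bounded density.*

*(a) There is a constant $c_1$ such that, with probability tending to one,*

$$
\sup_{t\ge0}|\check F(t\mid z)-F(t\mid z)|\le c_1(\log n)^{-1/2}.
$$

*This also holds along admissible sequences with a common density bound.*

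*(b) For every $t>\tau$ and $\epsilon>0$, there is $c_2>0$ such that all estimators $\tilde S_n$ satisfy*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal U_\epsilon}\ \mathbb P\left\{|\tilde S_n-S(t\mid z)|\ge c_2(\log n)^{-1/2}\right\}\ge\tfrac12.
$$

Thus each survival probability beyond $\tau$ is estimable only at a logarithmic rate, although their integral is estimable at a nearly parametric rate.

## 3 Discussion

The results separate two purposes of a prevalent cohort under model (1). For long-term survival probabilities, no polynomial rate is possible without data that reach the tail. For the mean under the linear basis, a continuous covariate already gives the parametric rate up to a logarithmic factor. Theorem 2.2 shows how a prevalent cohort reduces that factor.

These conclusions are extrapolations that rest on the DRM. Observations confined to $(0,\tau]$ cannot check the basis function beyond $\tau$. If the true increasing basis $h$ equals $t$ only up to $\tau$ and $N=0$, then $\hat\mu(z)$ estimates $\mathbb E\{h(T)\mid Z=z\}$.

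The theory is asymptotic, and we report no numerical study. The error due to $\hat\theta$ and $\hat G$ is smaller than $\sigma_n$ by only a logarithmic factor. It may dominate at practical sample sizes, particularly when $\tau$ is short.

We have not treated vector covariates or censoring times that are unrecorded for subjects who fail. It also remains open whether an empirical likelihood estimator with additional masses beyond $\tau$ attains the variance in Theorem 2.2.

# SUPPLEMENTARY MATERIALS

We write $\lesssim$ for an inequality that holds for all large $n$, up to a constant that does not depend on $n$ or on the function $f$. For a measure $\nu$, we write $\bar\nu(t)=\nu((t,\infty))$.

## Proof of Theorem 2.1

The data determine $F(\cdot\mid z_l)$ on $(0,\tau]$ for each $l$. By (C1) and (3), two pairs yield the same distribution of the data exactly when they share $\theta$, the restriction of $G$ to $(0,\tau]$, and all the values $m(z_l)$. Taking $l=0$ shows that they also share $\bar G(\tau)=\{1-F_0(\tau)\}/F_0(\tau)$.

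The function

$$
f(s)=\int_{(\tau,\infty)}e^{-\theta s(t-\tau)}\,\mathrm d(G-G^*)(t)
$$

is holomorphic and bounded by $2\bar G(\tau)$ on the right half-plane, and it vanishes at $z_1,\dots,z_{K-1}$. Dividing by the Blaschke product $\prod_{l\ge1}(s-z_l)/(s+z_l)$ preserves this bound. Hence

$$
|f'(z_j)|\le\frac{\bar G(\tau)}{z_j}\prod_{l\ne j}\frac{|z_j-z_l|}{z_j+z_l}.
$$

By (2), the two means differ by $e^{-\theta z_j\tau}|f'(z_j)|/\{\theta m(z_j)\}$. Since $m(z_j)\ge e^{-\theta z_j\tau}$, the inequality follows.

For the second claim, a nonzero real exponential polynomial has finitely many real zeros. Thus $te^{-\theta z_jt}$ is not in the span of the functions $e^{-\theta z_lt}$ in $L_2(G|_{(\tau,\infty)})$. Its residual $r$ after projection onto that span is bounded and nonzero. For small $\epsilon>0$, the measure $\mathrm dG^*=\{1+\epsilon r(t)I(t>\tau)\}\mathrm dG$ preserves every $m(z_l)$ and changes $m'(z_j)$. ∎

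## Three Lemmas on Analytic Functions

Let $k\to\infty$, $L=\log k$ and $I_k=[1/L,1]$. Let $\rho_k$ be measurable functions converging uniformly on $[0,1]$ to a continuous positive function $\rho$. Define an inner product on $\mathbb H$ by

$$
\langle f,g\rangle_k=\int_{I_k}fg\,\rho_k\,\mathrm dx+k^{-1}\langle f,g\rangle_{\mathbb H}.
$$

The Cauchy–Schwarz inequality, applied to the series for $f$, gives

$$
|f(s)|\le\frac{|1+s|}{2\sqrt{\operatorname{Re}s}}\,\|f\|_{\mathbb H},\qquad\text{and clearly}\qquad \|f\|_{\mathbb H}\le k^{1/2}\|f\|_k.\tag{S1}
$$

In particular, the two norms are equivalent for each large $k$.

**Lemma S1.** *For every $\gamma>0$, $\sup_{I_k}|f|\lesssim k^\gamma\|f\|_k$. For every compact subset $\mathcal D$ of the open right half-plane, there is $c>0$ with $\sup_{\mathcal D}|f|\lesssim k^{1/2-c}\|f\|_k$.*

*Proof.* Fix an integer $l>1/(4\gamma)$. By (S1) and Cauchy's estimate, $|f^{(l)}|\lesssim L^{l+1}k^{1/2}\|f\|_k$ on $I_k$. On an interval $I\subset I_k$ of length $\ell=k^{-2\gamma}$, compare $f$ with a Taylor polynomial of degree $l-1$. Equivalence of norms on such polynomials gives

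$$
\sup_I|f|\lesssim\ell^{-1/2}\|f\|_{L_2(I)}+\ell^l\sup_I|f^{(l)}|\lesssim k^\gamma\|f\|_k.
$$

For the second claim, take an open disc that contains $\mathcal D\cup[1/2,1]$ and whose closure lies in the open right half-plane. We have $|f|\lesssim k^{1/4}\|f\|_k$ on $[1/2,1]$ and $|f|\lesssim k^{1/2}\|f\|_k$ on the disc. Let $\varpi(s)$ be the harmonic measure of $[1/2,1]$ in the slit disc. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|f(s)|\lesssim k^{1/2-\varpi(s)/4}\|f\|_k$, and $\varpi$ is bounded away from zero on $\mathcal D$. ∎

For $z\in(0,1)$ and $j\in\{0,1\}$, put

$$
d=z\sqrt{1-z^2},\qquad v_k=v_{k,j}(z)=\frac{\{L/(\pi d)\}^{2j+1}}{(2j+1)\pi\rho(z)}.
$$

The next two proofs use the map $u\mapsto\operatorname{sech}u$. Since $\operatorname{Re}\cosh(x+iy)=\cosh x\cos y$, it takes the strip $|\operatorname{Im}u|<\pi/2$ onto the right half-plane, identifying only $u$ and $-u$. An even holomorphic function on the strip is therefore a holomorphic function of $\operatorname{sech}u$. At a real preimage of $z$, the derivative of the map has modulus $d$.

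**Lemma S2.** *For every $\eta\in(0,1)$ there are $c>0$ and real functions $\nu_k$ with $|\nu_k(t)|\le k^{1/2-c}e^{-ct}$ for large $k$, such that*

$$
f_k(s)=\int_\tau^\infty e^{-\theta st}\nu_k(t)\,\mathrm dt
$$

*has the following properties:*

1. *$\int_0^1f_k^2\rho=1$ and $\sup_{[0,1]}|f_k|\lesssim\sqrt L$;*
2. *$f_k\to0$ uniformly on $[0,1]$ outside any neighbourhood of $z$;*
3. *$f_k^{(j)}(z)/\sqrt{v_k}$ converges to a limit that is at least $1-\eta$.*

*Proof.* Fix a small $\epsilon>0$. Choose a real function $\varphi$ whose Fourier transform is smooth and supported in $[-1,1]$, with

$$
\|\varphi\|_2=1,\qquad \varphi^{(j)}(0)^2\ge\frac{1-\epsilon}{(2j+1)\pi}.
$$

Such a function is obtained by approximating the transform $(-i\xi)^jI(|\xi|\le1)$ in $L_2$ and normalizing. It is entire, it is a Schwartz function on the real line, and $|\varphi(u)|\lesssim e^{|\operatorname{Im}u|}$.

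Write $s=(1+\epsilon)\operatorname{sech}u-\epsilon$. Let $u_\epsilon>0$ correspond to $s=z$, and let $d_\epsilon=|\mathrm ds/\mathrm du|$ at that point. With $\Xi=(1-\epsilon)L/\pi$, define

$$
\Phi(s)=\sqrt\Xi\,\big[\varphi\{\Xi(u-u_\epsilon)\}+\varphi\{\Xi(-u-u_\epsilon)\}\big].
$$

The right side is even in $u$. Hence $\Phi$ is holomorphic on $\operatorname{Re}s>-\epsilon$, where $|\Phi|\lesssim\sqrt L\,k^{(1-\epsilon)/2}$.

Laplace inversion along $\operatorname{Re}s=-\epsilon/2$ shows that $(1+s)^{-2}\Phi(s)$ is the Laplace transform of a real function of $y>0$ bounded by a multiple of $\sqrt L\,k^{(1-\epsilon)/2}e^{-\epsilon y/2}$. Put $\chi(s)=e^{-\theta\tau s}(1+s)^{-2}$. The substitution $y=\theta(t-\tau)$ represents $\chi\Phi$ in the required form.

Since $\varphi$ is a Schwartz function, $\Phi\to0$ uniformly on $[0,1]$ away from $z$, and $\sup_{[0,1]}|\Phi|\lesssim\sqrt L$. Moreover,

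$$
\int_0^1(\chi\Phi)^2\rho\to\chi(z)^2\rho(z)d_\epsilon,\qquad |(\chi\Phi)^{(j)}(z)|\sim\chi(z)\,\Xi^{j+1/2}d_\epsilon^{-j}\,|\varphi^{(j)}(0)|.
$$

Let $f_k$ be $\chi\Phi$ normalized in $L_2(\rho)$, with its sign chosen so that $f_k^{(j)}(z)>0$. Since $d_\epsilon\to d$ as $\epsilon\to0$, all claims hold for sufficiently small $\epsilon$ and $c$. ∎

**Lemma S3.** *Let $g_k\in\mathbb H$ satisfy $\langle f,g_k\rangle_k=f^{(j)}(z)$ for all $f\in\mathbb H$. Then $\|g_k\|_k^2\sim v_k$. For every neighbourhood $V$ of $z$,*

$$
k^{-1}\|g_k\|_{\mathbb H}^2+\int_{I_k\setminus V}g_k^2=o(v_k).\tag{S2}
$$

*Consequently, $\int_{I_k}|g_k|=o(\sqrt{v_k})$.*

*Proof.* We first bound $f^{(j)}(z)$ uniformly over $\|f\|_k=1$. Write $z=\operatorname{sech}u_0$ with $u_0>0$, fix $\epsilon\in(0,1)$, and put

$$
\psi(u)=f\{\operatorname{sech}(u_0+u)\}\,e^{-\epsilon Lu^2}.
$$

Then $|\psi^{(j)}(0)|=d^j|f^{(j)}(z)|$. The factor in (S1) is invariant under $s\mapsto1/s$, so

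$$
|f\{\operatorname{sech}(x+iy)\}|\le(k\cosh x/\cos y)^{1/2},\qquad |y|<\pi/2.\tag{S3}
$$

Let $\hat\psi(\xi)=\int\psi(u)e^{-i\xi u}\mathrm du$. Shifting the contour to $|\operatorname{Im}u|=\pi/2-\epsilon$ gives

$$
|\hat\psi(\xi)|\lesssim\exp\{L/2+\epsilon L\pi^2/4-(\pi/2-\epsilon)|\xi|\}.
$$

Take $\Xi=L(1+6\epsilon)/(\pi-2\epsilon)$. Since $\pi^2/4<3$, we have $\int_{|\xi|>\Xi}|\xi|^j|\hat\psi|\to0$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity yield

$$
|\psi^{(j)}(0)|\le\left\{\frac{\Xi^{2j+1}}{(2j+1)\pi}\right\}^{1/2}\|\psi\|_2+o(1).\tag{S4}
$$

To bound $\|\psi\|_2^2$, fix a small $r\in(0,u_0)$ and split the real line into three parts.

- On $|u|>\epsilon^{-1/2}$, (S3) gives $\psi^2\lesssim k^{1-2\epsilon u^2}e^{|u|}$, whose integral tends to zero.
- On $r<|u|\le\epsilon^{-1/2}$, the argument of $f$ lies in $I_k$ for large $k$. Lemma S1 with $\gamma<\epsilon r^2$ shows that $\psi\to0$ uniformly there.
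- On $|u|\le r$, change variables and use $\int_{I_k}f^2\rho_k\le1$. The resulting bound tends to $1/\{\rho(z)d\}$ as $k\to\infty$ and then $r\to0$.

Thus $\|\psi\|_2^2\le\{1+o(1)\}/\{\rho(z)d\}$. Inserting this in (S4) and letting $\epsilon\to0$ gives $\limsup\|g_k\|_k^2/v_k\le1$.

Next take $f_k$ from Lemma S2. Since $\|f_k\|_{\mathbb H}\le\int|\nu_k|=o(k^{1/2})$, we have $\|f_k\|_k\to1$. Hence $\liminf\|g_k\|_k/\sqrt{v_k}\ge1-\eta$ for every $\eta$, which proves the first claim. Furthermore,

$$
\left\|\frac{g_k}{\|g_k\|_k}-f_k\right\|_k^2=1+\|f_k\|_k^2-\frac{2f_k^{(j)}(z)}{\|g_k\|_k}\le2\eta+o(1).
$$

Since $k^{-1}\|f_k\|_{\mathbb H}^2+\int_{I_k\setminus V}f_k^2\to0$ and $\eta$ is arbitrary, (S2) follows. For the last claim, apply the Cauchy–Schwarz inequality on $V$ and on $I_k\setminus V$, and then shrink $V$. ∎

## Proof of Theorem 2.2(a)

We work along an admissible sequence and suppress the index $n$ on $G$, $H$ and $m$. The functions $H$ and $m$ converge uniformly to their values under $F_0$, and $m'(z)$ converges as well. By (C1), $m(x)-H(\tau,x)$ is bounded away from zero on $[0,1]$. Let $\rho=J/m^2$, evaluated at $F_0$. A direct calculation from (4) gives

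$$
\rho(x)=q(x)\,\mathbb E(\omega^*\delta\mid Z=x)=q(x)\,\mathbb E\{(\omega^*e)^2\mid Z=x\}\tag{S5}
$$

under $F_0$.

**Step 1: the estimators on $(0,\tau]$.** The size of $\mathcal I$ has order $n$ in probability. For its members, $(Z,T)$ has distribution proportional to $e^{-\theta xt}\,\mathrm dG(t)\,Q_1(\mathrm dx)/m(x)$ on $t\le\tau$, where $Q_1$ is the distribution of $Z$ given $A=0$ and $C=\tau$.

For two members, let $D=(Z_1-Z_2)(T_1-T_2)$. Given the covariates and the unordered failure times, the observed matching has probability $1/(1+e^{\theta D})$. The score $D/(1+e^{-\theta D})$ therefore has mean zero. Its average over pairs is a bounded U-statistic, and so is $O_p(n^{-1/2})$.

Near $\theta$, the second derivative of the averaged criterion is at least a constant times the average of $D^2$. This average has a positive limit by (C1) and (C2). Convexity now gives $\hat\theta-\theta=O_p(n^{-1/2})$.

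Among members of $\mathcal I$, the mean of $e^{\theta ZT}I(T\le t)$ is proportional to $G(t)$. These functions form a bounded VC class, so $\sup_{t\le\tau}|\hat G-G|=O_p(n^{-1/2})$. Integration by parts then gives

$$
\sup_{t\le\tau,\ x\in[0,1]}|\hat H(t,x)-H(t,x)|+\max_i|\hat R_i-R_i|=O_p(n^{-1/2}).\tag{S6}
$$

**Step 2: the weights.** Divide the two sums defining $\tilde m(x)$ by $n_0$. By Step 1 and the VC bound for intervals, they differ from the expectations of $R\,I(|Z-x|\le n^{-1/8})$ and $\delta\,I(|Z-x|\le n^{-1/8})$ by $O_p(n^{-1/4})$, uniformly in $x$.

The second expectation is at least a multiple of $n^{-1/8}$, by (S5). By (4), the ratio of the two expectations is an average of $m$ near $x$. Thus $\sup|\tilde m-m|=o_p(1)$, and the estimated weight function converges uniformly in probability to $\omega^*$.

In calculations involving $i>n_0$, we condition on the pilot group. We may then treat the weight function as deterministic and uniformly convergent. We apply the lemmas with

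$$
\rho_k(x)=(1-n_0/n)\,q(x)\,\mathbb E(\omega\delta\mid Z=x),
$$

which converges uniformly to $\rho$.

**Step 3: the centre of the penalty.** We show that

$$
\|m^\circ-m\|_{\mathbb H}=O_p(\lambda^{-1/2}).\tag{S7}
$$

For $N=0$ this follows from $\|m\|_{\mathbb H}\le m(0)$, so let $N>0$.

The Laplace transform $f$ of a finite signed measure satisfies $\|f\|_{\mathbb H}^2=\int|f(i\xi)|^2\{\pi(1+\xi^2)\}^{-1}\mathrm d\xi$. Integration by parts and Plancherel's identity therefore give, for $\vartheta>0$,

$$
\left\|\int e^{-\vartheta st}\,\mathrm d\nu(t)\right\|_{\mathbb H}\le|\bar\nu(0)|+\sqrt{2\vartheta}\,\|\bar\nu\|_2.\tag{S8}
$$

With $\beta=F_0(\tau)/\mu(0)$, we have $\mathbb P(\delta'=1,T'\in\mathrm dt)=\beta w(t)\,\mathrm dG(t)$. It follows that $N\beta\hat a=1+O_p(N^{-1/2})$. For $t\ge\tau$, the sum

$$
(N\beta)^{-1}\sum_j\delta_j'\,I(T_j'>t)/w(T_j')
$$

has mean $\bar G(t)$ and variance at most $\bar G(t)/\{N\beta w(\tau)\}$. The integral of $\bar G$ is bounded by (C3). Together with Step 1 and (S8), this gives

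$$
\left\|m^\circ-\int e^{-\hat\theta st}\,\mathrm dG(t)\right\|_{\mathbb H}=O_p(N^{-1/2}).
$$

By (S8) and Minkowski's inequality, the cost of replacing $\hat\theta$ by $\theta$ in this integral is at most

$$
\sqrt{2\theta}\,\|\bar G(\theta\,\cdot/\hat\theta)-\bar G\|_2=O_p(n^{-1/2})\left\{\int t^2f_0(t)^2\,\mathrm dt\right\}^{1/2}.
$$

The last integral is at most $\mu(0)\sup_t tf_0(t)$. This proves (S7).

**Step 4: linearization.** Fix $\gamma\in(0,1/6)$ and define

$$
B(f,g)=\frac1n\sum_{i\in\mathcal J}\omega_i\delta_if(Z_i)g(Z_i)+\frac1k\langle f,g\rangle_{\mathbb H}=\langle f,g\rangle_k+\langle\mathcal Ef,g\rangle_k.
$$

The operator $\mathcal E$ is a centred average of independent operators of rank at most one. By Lemma S1, each has Hilbert–Schmidt norm $O(k^{2\gamma})$ with respect to $\|\cdot\|_k$. Hence $\|\mathcal E\|=O_p(k^{2\gamma}n^{-1/2})=o_p(1)$.

The normal equations for (5) give $B(\hat m-m,g)=U_1(g)+U_2(g)+U_3(g)$, where

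$$
U_1(g)=\frac1n\sum_{\mathcal J}\omega_ie_ig(Z_i),\qquad U_2(g)=\frac1n\sum_{\mathcal J}\omega_i(\hat R_i-R_i)g(Z_i),\qquad U_3(g)=\frac1k\langle m^\circ-m,g\rangle_{\mathbb H}.
$$

Each of these functionals has norm $O_p(k^\gamma n^{-1/2})$. For $U_1$, this follows from (4), Lemma S1 and a second moment calculation. For $U_2$, it follows from (S6) and Lemma S1. For $U_3$, (S7) and $k\lambda=n$ give

$$
|U_3(g)|\le O_p(n^{-1/2})\,k^{-1/2}\|g\|_{\mathbb H}.\tag{S9}
$$

Consequently,

$$
\|\hat m-m\|_k=O_p(k^\gamma n^{-1/2}).\tag{S10}
$$

With $g_k$ as in Lemma S3,

$$
\hat m^{(j)}(z)-m^{(j)}(z)=U_1(g_k)+U_2(g_k)+U_3(g_k)-\langle\mathcal E(\hat m-m),g_k\rangle_k.
$$

The last three terms are $o_p(\sqrt{v_k/n})$:

- $U_2(g_k)=O_p(n^{-1/2}\int_{I_k}|g_k|)$ by (S6), and Lemma S3 applies.
- $U_3(g_k)$ is controlled by (S9) and (S2).
- The final term is $O_p(k^{3\gamma}n^{-1}\sqrt{v_k})$, and $k^{3\gamma}=o(\sqrt n)$.

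The first term is a sum of independent centred variables. By (S5) and Lemma S3, its variance is asymptotic to $v_k/n$. After standardization, its summands are uniformly $O(k^\gamma n^{-1/2})$. Lindeberg's theorem gives

$$
\sqrt{n/v_k}\,\{\hat m^{(j)}(z)-m^{(j)}(z)\}=\sqrt{n/v_k}\;U_1(g_k)+o_p(1)\xrightarrow{d}\mathcal N(0,1).\tag{S11}
$$

**Step 5: the mean.** The errors in $\hat\theta$ and $\hat m(z)$ are $O_p(\sqrt{L/n})$, while the error in $\hat m'(z)$ has order $\sqrt{L^3/n}$. By (2) and (S11), $\hat\mu(z)-\mu(z)$ is asymptotically normal with variance

$$
\frac{v_{k,1}(z)}{n\theta^2m(z)^2}\sim\sigma_n^2.
$$

Finally, $\hat J(z)/\hat m(z)^2$ has conditional mean tending to $\rho(z)$ and conditional variance $O(n^{-2/3})$. Thus $\hat J(z)$ is consistent. ∎

## Proof of Theorem 2.2(b)

Fix $\eta\in(0,1)$ and take $f_k$, $\nu_k$ and $c$ from Lemma S2, with $j=1$ and $\rho=J/m^2$. For $a\in\mathbb R$, define

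$$
\mathrm dG_{n,a}(t)=\mathrm dG(t)+\{k^{-c/2}e^{-ct}+an^{-1/2}\nu_k(t)\}\,I(t>\tau)\,\mathrm dt.
$$

In absolute value, the second term in braces is at most $|a|\lambda^{-1/2}k^{-c/2}$ times the first. For each $a$ and all large $n$, the normalized measure therefore belongs to $\mathcal U_\epsilon$. Moreover,

$$
\sup_t\left|\frac{\mathrm dG_{n,a}}{\mathrm dG_{n,0}}(t)-1\right|=o(\lambda^{-1/2}).
$$

When $N>0$, the likelihood ratio of each prevalent subject is thus uniformly $1+o(N^{-1/2})$. These ratios have mean one, so the prevalent cohort contributes $o_p(1)$ to the log-likelihood ratio.

In the main sample, $H$ is unchanged on $(0,\tau]$ and $m_{n,a}=m_{n,0}+an^{-1/2}f_k$. By (3), its log-likelihood ratio is

$$
\sum_{i=1}^n\left[(1-\delta_i)\log\left\{1+\frac{an^{-1/2}f_k(Z_i)}{m_{n,0}(Z_i)-H_{C_i}}\right\}-\log\left\{1+\frac{an^{-1/2}f_k(Z_i)}{m_{n,0}(Z_i)-H_{A_i}}\right\}\right].
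$$

Expand to second order, with $\omega^*$, $e$ and $p$ evaluated at $m_{n,0}$.

- The linear term is $a\Delta_n$, where $\Delta_n=n^{-1/2}\sum_if_k(Z_i)\omega_i^*e_i$. It satisfies $\Delta_n\xrightarrow{d}\mathcal N(0,1)$ by (S5), Lemma S2 and Lindeberg's theorem.
- The conditional mean of $(1-\delta)(m_{n,0}-H_C)^{-2}-(m_{n,0}-H_A)^{-2}$ is $\omega^*p$. The quadratic term therefore has mean tending to $-a^2/2$, and its variance is $O(L/n)$.
- The remainder is $O(L^{3/2}n^{-1/2})$.

The family is thus locally asymptotically normal with unit information. By (2) and Lemma S2,

$$
\frac{\mu_{n,a}(z)-\mu_{n,0}(z)}{\sigma_n}\to-a\kappa,\qquad \kappa=\lim\frac{f_k'(z)}{\sqrt{v_k}}\ge1-\eta.
$$

For a locally asymptotically normal family with unit information and a target with this expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that

$$
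\sup_{\mathcal A\text{ finite}}\ \liminf_n\ \max_{a\in\mathcal A}\ \mathbb E_aW\!\left(\frac{\tilde\mu_n-\mu_{n,a}(z)}{\sigma_n}\right)\ge\mathbb E\,W\{\mathcal N(0,\kappa^2)\}.
$$

Letting $\eta\to0$ completes the proof. ∎

## Proof of Theorem 2.3

Here $k=n$. Combining Lemma S1 with (S10) for sufficiently small $\gamma$ shows that, for every compact $\mathcal D$ in the open right half-plane, there is $c>0$ with

$$
\sup_{\mathcal D}|\hat m-m|=O_p(n^{-c}).\tag{S12}
$$

(a) Put $z_1=z-1/\theta\in(0,z)$. By (S12) and Cauchy's estimate, $\hat m'$ is bounded in probability near $z_1$. Hence $\hat m(z-1/\hat\theta)-\hat m(z_1)=O_p(n^{-1/2})$, which is negligible.

Apply (S11) with $j=0$ at $z_1$ and at $z$. By (S2), the correlation between the two linear terms tends to zero. Lindeberg's theorem and the delta method give the normal limit, with variance

$$
\frac{M(z)^2}{n}\left\{\frac{v_{k,0}(z_1)}{m(z_1)^2}+\frac{v_{k,0}(z)}{m(z)^2}\right\}\sim\sigma_n^2.
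$$

For the lower bound, let $f_{k,z_1}$ and $f_{k,z}$ be given by Lemma S2 with $j=0$. Let $(\beta_1,\beta_2)$ be the unit vector proportional to

$$
\left(\sqrt{v_{k,0}(z_1)}/m(z_1),\ \sqrt{v_{k,0}(z)}/m(z)\right).
$$

The function $f_k=\beta_1f_{k,z_1}-\beta_2f_{k,z}$ satisfies $\int_0^1f_k^2\rho\to1$ and $\sup_{[0,1]}|f_k|\lesssim\sqrt L$. It also has the representation in Lemma S2, with a smaller $c$. In the resulting family, $\{M_{n,a}(z)-M_{n,0}(z)\}/\sigma_n\to a\kappa$ with $\kappa\ge1-\eta$. The proof of Theorem 2.2(b) now applies.

(b) Add to $G$ an atom of mass $\epsilon$ at the point $\log t$ of the logarithmic scale. For small $\epsilon$, the resulting reference distribution lies in the given neighbourhood for all large $t$. The atom changes $m(x)$ by $\epsilon t^{-\theta x}$, which tends to zero as $t\to\infty$ for every $x>0$. By (3), for each fixed $n$ the distribution of the data converges in total variation to the original one.

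The new mean is

$$
\frac{m(z-1/\theta)+\epsilon t^{1-\theta z}}{m(z)+\epsilon t^{-\theta z}}.
$$

Since $\theta z\le1$, its lower limit is at least $M(z)+\epsilon/m(z)$. For every $n$, there are thus two arbitrarily close distributions of the data whose targets differ by a fixed amount. This excludes uniform consistency. ∎

## Proof of Theorem 2.4

(a) By (S12) and $\hat\theta-\theta=O_p(n^{-1/2})$, the criterion (6) at $P=F(\cdot\mid z)$ is $O_p(n^{-c})$ for some $c\in(0,1/2)$. Put $\nu=\check F(\cdot\mid z)-F(\cdot\mid z)$ and $r=\theta z/3$. The triangle inequality gives

$$
\epsilon_n:=\sup_{|s|\le r}\left|\int e^{-st}\,\mathrm d\nu(t)\right|=O_p(n^{-c}).
$$

By Cauchy's estimate, $|\int t^l\,\mathrm d\nu|\le\epsilon_n\,l!\,r^{-l}$. Since $\nu$ has total mass zero and $l!/(2l)!\le1/l!$,

$$
\left|\int\cos(\xi\sqrt t)\,\mathrm d\nu(t)\right|\le\epsilon_n\,(e^{\xi^2/r}-1).
$$

The left side is the distance between the characteristic functions of $\pm\sqrt T$, with a random sign, under the two distributions. Under $F(\cdot\mid z)$ this variable has a bounded density, because $f_0$ is bounded and $z>0$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) therefore gives, for every $\Xi>0$,

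$$
\sup_t|\check F(t\mid z)-F(t\mid z)|\lesssim\epsilon_n\int_0^\Xi\frac{e^{\xi^2/r}-1}{\xi}\,\mathrm d\xi+\frac1\Xi.
$$

With $\Xi^2=(rc/2)\log n$, the first term is $o_p(1/\Xi)$, and the claim follows.

(b) We use an oscillating perturbation, as in lower bounds for deconvolution (Fan, 1991). Let $G_\pm$ be $G$ plus the image, under $v\mapsto\tau+v^2$, of the measure

$$
\eta\,v^2e^{-v^2}\{1\pm\cos(\xi v)\}\,\mathrm dv,\qquad v>0.
$$

For a small fixed $\eta>0$, both normalized measures belong to $\mathcal U_\epsilon$ for every $\xi$. Put $v_0=\sqrt{t-\tau}$, and take the smallest $\xi\ge2\sqrt{(1+\theta)\log n}$ with $\sin(\xi v_0)=1$.

The Gaussian Fourier integral gives, uniformly in $x\in[0,1]$,

$$
m_+(x)-m_-(x)=2\eta e^{-\theta x\tau}\int_0^\infty v^2e^{-(1+\theta x)v^2}\cos(\xi v)\,\mathrm dv=O\!\left(\xi^2e^{-\xi^2/(4+4\theta)}\right)=O\!\left(\frac{\log n}n\right).
$$

By (3), the likelihood ratio for one subject is $1+O(\log n/n)$. The squared Hellinger distance between the two distributions of the sample is therefore $O(\log^2n/n)$, which tends to zero.

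On the other hand, two integrations by parts give

$$
\int_{v_0}^\infty v^2e^{-(1+\theta z)v^2}\cos(\xi v)\,\mathrm dv=-\frac{v_0^2\,e^{-(1+\theta z)v_0^2}}{\xi}+O(\xi^{-2}).
$$

Hence $|S_+(t\mid z)-S_-(t\mid z)|>2c_2(\log n)^{-1/2}$ for some $c_2>0$ and all large $n$. No estimate can lie within $c_2(\log n)^{-1/2}$ of both values. The two error probabilities therefore sum to at least $1-o(1)$, which proves the claim. ∎
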